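# A Determinant Bound for the Basins of Regularized Newton Operators for Semilinear Elliptic Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple solutions of a nonlinear partial differential equation (PDE) are often computed by iterating an exact or learned Newton operator from random initial functions. Local convergence theory says little about how likely a given solution is to be found. We study self-adjoint elliptic operators in dimension at most three, with a nonlinearity that is bounded together with two derivatives. We prove that a regularized (Levenberg–Marquardt) Newton flow, started from an explicit Gaussian field, converges to each nondegenerate solution with probability at least $e^{-CN}D^{1+\eta}$. Here $N$ is the effective number of modes, $D$ is a normalized determinant of the linearization, and $\eta>0$ can be made arbitrarily small by lowering the amplitude of the field. On this class of equations, no method can achieve an exponent below one or remove the exponential dependence on $N$. The unregularized Newton flow satisfies no polynomial bound in $D$. If the third derivative is also bounded, a finite-accuracy form of the bound holds for a Galerkin iteration with polynomially many steps. With small added noise, it also holds for any neural operator whose regularized Newton loss is uniformly within an inverse polynomial of its minimum. The proofs rest on a monotonicity formula for a weighted Kac–Rice density.

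## 1 Introduction

Models of pattern formation can have many steady states, most of them unstable and unknown in advance [3, 19]. In this paper, we ask whether one iteration, started at random, finds all of them. We consider

$$
\mathcal L u(x)=f(x,u(x)),\qquad x\in\Omega . \tag{1}
$$

Here $\Omega\subset\mathbb R^d$ is bounded, $d\le3$, $u$ takes values in $\mathbb R^m$, and $\mathcal L$ is a self-adjoint elliptic operator whose domain includes the boundary conditions. The matrix $f'=\partial_uf$ need not be symmetric.

Hao, Liu and Yang [11] proposed to learn the Newton step of (1) with a neural operator, trained on the residual of the linearized equation, and to iterate it from many initial functions. They report that it recovers solutions absent from the supervised data. Their theorems concern one step, on a set where the linearization is invertible. This leaves two questions open. How likely is the iteration to reach a prescribed solution? Does a small Newton loss ensure that the network reaches it too?

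We answer both questions for a regularized form of their operator. The regularization adds a penalty $\mu\|v\|^2$ on the step $v$ to the Newton loss, with $\mu$ decreasing geometrically. Suppose that $f,f',f''$ are bounded, and start the resulting flow from a Gaussian field of small fixed amplitude. Then every nondegenerate solution $u^*$ satisfies

$$
\mathbb P\big(u(t)\to u^*\big)\ \ge\ e^{-CN}\prod_j\left(\frac{\sigma_j}{\sqrt{1+\sigma_j^2}}\right)^{1+\eta}.
$$

The $\sigma_j$ are the singular values of $\mathcal L-f'(u^*)$, and $N=O(h^{-d})$ when $\mathcal L=I-h^2\Delta$. Each nearly singular direction thus costs roughly its own singular value. All other directions together cost $e^{-CN}$, and the Morse index plays no role. The bound is nearly the best possible for any method.

For nonlinearities with a bounded third derivative, we transfer the bound to a finite Galerkin iteration. We then transfer it to a slightly randomized iteration of a neural operator, under a hypothesis on the regularized Newton loss alone.

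The paper is organized as follows. Section 2 gives background and related works. Section 3 introduces the regularized operator and states the theorems. Section 4 presents examples that show sharpness and the need for regularization. The proofs of the results in Section 3 are in Appendix A.

## 2 Backgrounds and Related Works

### 2.1 Nonlinear PDEs with multiple solutions

Two difficulties arise when the diffusion length $h$ is small. First, different parts of the domain can select their states almost independently, so there can be $\exp(ch^{-d})$ solutions. Second, solutions can be badly conditioned, for example near a bifurcation or when a spike can move almost freely.

Newton–Kantorovich theory [8] provides a ball of convergence whose radius shrinks with the smallest singular value. This charges the worst singular value in every direction. In a function space, the Gaussian measure of such a ball decays faster than every power of its radius. A polynomial bound must therefore use the shape of the basin.

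### 2.2 Related works

**Methods for finding all solutions.** For one complex polynomial, Hubbard, Schleicher and Sutherland [14] constructed a small set of starting points from which Newton's method finds every root; see [2] for a random version. These results use one-dimensional complex dynamics. Grid and subdivision algorithms find all simple zeros of finite real systems [6, 22], at a cost that depends on the number of unknowns. For PDEs, deflation [9] and its combination with randomized networks [13] are effective in practice, and [13] gives local error estimates. Huynh and Engquist [15] prove almost sure convergence of a noisy Newton method to a unique global minimizer on a finite-dimensional torus. We know of no earlier lower bound on the Gaussian measure of a Newton-type basin for a PDE that is polynomial in the determinant.

**Regularized Newton methods.** The step we use is the classical Levenberg–Marquardt step. Decreasing regularization parameters are standard for inverse problems [1, 10, 12, 16], and that theory is the closest precedent for our result. It proves convergence under source conditions, which place the initial error in an ellipsoid determined by the linearization. In finite dimensions, the volume of such an ellipsoid is a power of the determinant times a factor that depends on the dimension. We impose no source condition, and our constants do not depend on a discretization.

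**Operator learning methods.** Besides the one-step estimates in [11], there are local convergence results for learned fixed-point iterations [17] and for learned warm starts of Newton's method [18]. The experiments in [18] also show that a small mean square error need not lead to convergence.

**Tools.** Our weight is a modification of the Kac–Rice density for counting zeros [23]. Rotskoff and Vanden-Eijnden [21] use Liouville's formula to compute volumes along dissipative flows. Lemma 3 uses a Gaussian change of variables in the manner of Ramer [20]. The comparison of exact and learned iterations through their path laws is familiar from diffusion models [5]. The new ingredient is the monotonicity formula in Lemma 2.

## 3 Regularized Newton Informed Neural Operator

### 3.1 Review of Newton Methods and Their Regularization

We normalize Lebesgue measure on $\Omega$ to have mass one. We write $\|\cdot\|$ for $L^2$ norms and operator norms, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

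**Assumption 1.** There are constants $N,F\ge1$ with the following properties.

**(i):** $\mathcal L$ is self-adjoint on $L^2(\Omega;\mathbb R^m)$, and $\mathcal L\ge I$.

**(ii):** $\|v\|_{L^\infty}\le\sqrt N\,\|\mathcal Lv\|$ for all $v$ in the domain of $\mathcal L$.

**(iii):** $f(x,z)$ is measurable in $x$ and $C^2$ in $z$. Its $z$-derivatives satisfy $|f'|,|f''|\le F$, and $\|f(u)\|\le F$ for all $u\in L^2$.

**Remark 1.** Let $\mathcal L=I-h^2\Delta$ with $h\le1$, on a Lipschitz domain with Dirichlet or Neumann conditions. Insert the heat kernel bound $\|e^{t\Delta}\|_{L^2\to L^\infty}\le C_\Omega(1+t^{-d/4})$ [7] into $\mathcal L^{-1}=\int_0^\infty e^{-t}e^{th^2\Delta}dt$. For $d\le3$, this gives (ii) with $N=C_\Omega h^{-d}$. Condition (iii) corresponds to the assumption $f\in W^{2,\infty}$ in [11]. We make no invertibility assumption on the linearization.

By Lemma 1 below, $\mathcal L$ has an orthonormal eigenbasis $\phi_j$ whose eigenvalues $\lambda_1\le\lambda_2\le\cdots$ satisfy $\sum_j\lambda_j^{-2}\le mN$. Put

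$$
R(u)=\mathcal Lu-f(u),\qquad H(u)=\mathcal L-f'(u).
$$

The Newton step solves $Hv=-R$. The *regularized Newton operator* $\mathcal G_\mu(u)$, for $0<\mu\le1$, is the minimizer in $v$ of

$$
\ell_\mu(u,v)=\|H(u)v+R(u)\|^2+\mu\|v\|^2. \tag{2}
$$

It is given by

$$
\mathcal G_\mu(u)=-u+\mu(H^*H+\mu)^{-1}u+H^*(HH^*+\mu)^{-1}\big(f(u)-f'(u)u\big), \tag{3}
$$

and this formula defines it for every $u\in L^2$. We study the flow

$$
\dot u(t)=\mathcal G_{\mu(t)}(u(t)),\qquad \mu(t)=e^{-t},\qquad u(0)=u_0, \tag{4}
$$

with initial function

$$
u_0=\frac a{\sqrt N}\sum_j\frac{\xi_j}{\lambda_j}\phi_j. \tag{5}
$$

The $\xi_j$ are independent standard Gaussians, and $a>0$ is the amplitude. We denote the law of $u_0$ by $\nu$.

### 3.2 Basins of the Regularized Newton Operator

Let $\sigma_1(u)\le\sigma_2(u)\le\cdots$ be the singular values of $H(u)$. Define

$$
D_\mu(u)=\prod_j\left(\frac{\sigma_j(u)^2+\mu}{\sigma_j(u)^2+1}\right)^{1/2},\qquad D(u)=D_0(u). \tag{6}
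$$

The product converges because $\sigma_j\ge\lambda_j-F$. A solution is *nondegenerate* if $\sigma_1>0$, or equivalently if $D>0$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $0<\eta\le1$. There is $a_0=a_0(F,m,\eta)\in(0,1]$ such that, for $0<a\le a_0$, the following holds with $C=C(F,m,\eta,a)$. The flow (4) has a unique global solution for every $u_0\in L^2$. If $u_0\sim\nu$, then:*

*(i) For every solution $u^*$ of (1), every $0<\varepsilon\le1$ and $T=2\log(1/\varepsilon)$,*

$$
\mathbb P\big(\|u(T)-u^*\|\le\varepsilon\big)\ge e^{-CN}D_{\varepsilon^2}(u^*)^{1+\eta}.
$$

*(ii) For every nondegenerate solution $u^*$,*

$$
\mathbb P\big(u(t)\to u^*\text{ in }L^2\big)\ge e^{-CN}D(u^*)^{1+\eta}.
$$

The proof is in Appendix A.2. Part (i) includes degenerate and nonisolated solutions. The time $T$ depends neither on $N$ nor on the conditioning.

From now on, $\eta$ and $a\le a_0$ are fixed. Constants $C,c>0$ depend only on $F,m,\eta,a$ and may vary from line to line.

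**Corollary 1.** *Under the assumptions of Theorem 1, $\sum_{u^*}D(u^*)^{1+\eta}\le e^{CN}$. Let $\kappa,\delta\in(0,1)$ and $\rho=e^{-CN}\kappa^{1+\eta}$. With probability at least $1-\delta$, the limits of $\lceil\rho^{-1}\log(1/(\rho\delta))\rceil$ independent runs of (4) include every solution with $D(u^*)\ge\kappa$.*

*Proof.* The basins are disjoint, which gives the first claim. Hence at most $1/\rho$ solutions have $D\ge\kappa$. Each is missed by all runs with probability at most $\rho\delta$. ∎

A standard Sard-type argument, given in Appendix A.5, shows what size of $\kappa$ to expect.

**Proposition 1.** *Suppose Assumption 1 holds. Let $E_0=\operatorname{span}\{\phi_j:\lambda_j\le2F\}$, whose dimension $n_0$ is at most $4F^2mN$. Let $y$ be uniform in the ball of radius $\omega\le1$ in $E_0$, and let $0<\delta<1$. With probability at least $1-\delta$, every solution of $\mathcal Lu=f(u)+y$ satisfies $D(u^*)\ge\delta\,\omega^{n_0}e^{-CN}$.*

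The function $f+y$ satisfies Assumption 1 with $F+1$ in place of $F$. So for fixed $\omega$ and all but a fraction $e^{-N}$ of these forcings, $e^{O(N)}$ runs find the entire solution set with probability at least $1-e^{-N}$.

### 3.3 Discrete Iteration and Neural Operator Structures

Let $V_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}$, with orthogonal projection $P$. In the rest of Section 3, we use the Galerkin quantities $R(u)=\mathcal Lu-Pf(u)$ and $H(u)=\mathcal L-Pf'(u)$ on $V_n$. We define $\ell_\mu$, $\mathcal G_\mu$ and $D_\mu$ from them. Let $\nu_n$ be the law of $Pu_0$.

**Assumption 2.**

**(i):** $f$ is $C^3$ in $z$, with $|f'''|\le F_3$.

**(ii):** $n\ge N$ and $0<\varepsilon\le1/2$. The number of steps is an integer $K\ge C'n^3\log^2(1/\varepsilon)$, where $C'=C'(F,F_3,m,\eta,a)$ is sufficiently large.

Define the step size $\tau$ by $(1-\tau)^K=\varepsilon^2$, and put $\mu_k=(1-\tau)^k$. We call $\bar u\in V_n$ a *discrete solution* if $\|R(\bar u)\|\le\varepsilon^2$. This includes the exact Galerkin solutions. It also includes $Pu^*$ for any solution $u^*$ of (1), once $n$ is large. Write

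$$
\rho_\varepsilon(\bar u)=e^{-CN}D_{\varepsilon^2}(\bar u)^{1+\eta},
$$

with a sufficiently large $C$ that is independent of $n,K,\varepsilon$ and $F_3$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $u_0\sim\nu_n$ and $u_{k+1}=u_k+\tau\mathcal G_{\mu_k}(u_k)$. Then every discrete solution satisfies*

$$
\mathbb P(\|u_K-\bar u\|\le\varepsilon)\ge\rho_\varepsilon(\bar u).
$$

The proof is in Appendix A.3.

We now replace $\mathcal G_\mu(u)$ by a neural operator $\mathcal O(u,\mu;\theta)\in V_n$, such as a DeepONet with the fixed trunk basis $\phi_1,\dots,\phi_n$. We use only that $\mathcal O$ is measurable. The learned iteration is

$$
u_{k+1}=u_k+\tau\,\mathcal O(u_k,\mu_k;\theta)+\frac{\tau^2\mu_k}{\sqrt n}\,\mathcal L^{-1}\xi^{(k)},\qquad u_0\sim\nu_n. \tag{7}
$$

The $\xi^{(k)}$ are standard Gaussian vectors in $V_n$, independent of each other and of $u_0$. The noise allows us to avoid any hypothesis on the derivatives of the network.

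### 3.4 Loss Functions

Define the normalized excess Newton loss, and its mean along the iteration (7), by

$$
\Delta_k(u;\theta)=\frac{(1+F)^2n}{\tau^2\mu_k^3}\Big[\ell_{\mu_k}\big(u,\mathcal O(u,\mu_k;\theta)\big)-\min_v\ell_{\mu_k}(u,v)\Big],\qquad
\mathcal E(\theta)=\sum_{k<K}\mathbb E\,\Delta_k(u_k;\theta).
$$

For a fixed input $u$, the subtracted minimum does not depend on $\theta$. Minimizing $\Delta_k$ over given inputs therefore needs neither solutions nor exact Newton steps. Let

$$
\mathcal X_k=\{u\in V_n:\|R(u)\|\le2C_0\sqrt n\,\mu_k\},
$$

where $C_0=C_0(F,m,\eta,a)$ is the constant in Lemma 4.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $u_k$ follow (7).*

*(i) If $\Delta_k(\cdot\,;\theta)\le N/K$ on $\mathcal X_k$ for all $k<K$, then every discrete solution satisfies*

$$
\mathbb P(\|u_K-\bar u\|\le\varepsilon)\ge\rho_\varepsilon(\bar u).
$$

*(ii) Let $\theta$ be arbitrary, and let $\bar u_1,\bar u_2,\dots$ be discrete solutions at mutual distances greater than $2\varepsilon$. Call $\bar u_i$ missed if $\mathbb P(\|u_K-\bar u_i\|\le\varepsilon)<\rho_\varepsilon(\bar u_i)/4$. Then*

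$$
\sum_{\bar u_i\text{ missed}}\rho_\varepsilon(\bar u_i)\le2\,\mathcal E(\theta).
$$

The proof is in Appendix A.4.

**Remark 2.** For the smallest admissible $K$, the accuracy required in (i) is inverse polynomial in $n$ and $1/\varepsilon$, even when there are exponentially many solutions. The sets $\mathcal X_k$ are compact and $\mathcal G_{\mu_k}$ is continuous. Networks satisfying (i) therefore exist, by the universal approximation theorem for continuous non-polynomial activations [24]. We do not bound their size or the cost of training them.

## 4 Examples

Cases 1 and 2 limit every method that returns one solution per run. They use only that, among $J$ solutions, some solution is returned with probability at most $1/J$. Case 3 concerns the unregularized flow. In all three cases, $F$ is an absolute constant.

### 4.1 Case 1: The exponent cannot be less than one

Let $\mathcal L=-\partial_x^2$ on $(0,\pi)$ with Dirichlet conditions, so that $N$ is an absolute constant. Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(z)=z$ on $[-2,2]$. For small $\delta>0$, set

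$$
f(x,z)=\chi(z)+\delta^2\sin^3x\,\sin\frac{z}{\delta\sin x}.
$$

Assumption 1 holds uniformly in $\delta$. The functions $u_j=j\pi\delta\sin x$, for integers $j$ with $|j|\pi\delta\le1$, are solutions. There are at least $1/(\pi\delta)$ of them.

The operator $H(u_j)=\mathcal L-1-(-1)^j\delta\sin^2x$ has lowest eigenvalue $-\frac34(-1)^j\delta+O(\delta^2)$. For $k\ge2$, its $k$-th eigenvalue is at least $k^2-1-\delta$. Thus $c\delta\le D(u_j)\le\delta$. Every method therefore returns some $u_j$ with probability at most $CD(u_j)$, and $D(u_j)\to0$ as $\delta\to0$.

### 4.2 Case 2: The exponential factor is necessary

Let $\mathcal L=1-\partial_x^2$ on the circle of length $N=5k$. Its Green function is the periodization of $e^{-|x|}/2$. It has integral one and is bounded by one, which gives Assumption 1 (ii).

Put $I_j=[5j,5j+1]$ and $w_j=\mathcal L^{-1}(6\cdot\mathbf 1_{I_j})$ for $0\le j<k$. On $I_j$ we have

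$$
w_j\ge3/e>1,\qquad 0\le\sum_{i\ne j}w_i\le6\sum_{r\ge1}e^{1-5r}<\tfrac12 .
$$

Let $f(x,z)=6\cdot\mathbf 1_{\bigcup I_j}(x)\chi(z)$, where now $\chi$ is smooth, $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. For every subset $J$ of the indices, $\sum_{j\in J}w_j$ is a solution with $H=\mathcal L$.

Comparison with an integral gives $\sum_{j\in\mathbb Z}(1+(2\pi j/N)^2)^{-2}\le1+N/4$. Each of these $2^{N/5}$ solutions therefore has $D\ge e^{-1/2-N/8}$. Every method returns one of them with probability at most $2^{-N/5}\le2e^{-N/100}D$.

### 4.3 Case 3: The unregularized Newton flow

Let $\mathcal L$ be as in Case 1, and let $f(z)=(1+\delta)\tanh z$. The solution $u^*=0$ has $D(0)\asymp\delta$. By Theorem 1, the flow (4) converges to it with probability at least $c\delta^{1+\eta}$.

The Newton flow is $\dot u=-u+H^{-1}(f(u)-f'(u)u)$, defined as long as $H(u)$ is invertible. We claim that, from the same initial law, it converges to $0$ with probability $O(\delta^{k/2})$ **for every** $k$.

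The lowest eigenvalue of $H(u)$ is continuous in $u\in L^2$ and negative at $u=0$. It cannot vanish along a trajectory. So if the trajectory converges to $0$, the normalized ground state $\psi$ of $H(u_0)$ satisfies

$$
\langle(\mathcal L-1)\psi,\psi\rangle+\|\psi\tanh u_0\|^2<\delta .
$$

The component of $\psi$ orthogonal to $\phi_1$ has squared norm at most $\delta/3$. Hence $\|\phi_1\tanh u_0\|^2\le C\delta$.

Put $x_i(s)=i\pi/(k+2)+s$ for $1\le i\le k$ and $0\le s\le\pi/(k+2)$. For small $\delta$, Markov's inequality gives $\max_i|u_0(x_i(s))|\le C_k\sqrt\delta$ for at least half of these $s$.

The covariance of $(u_0(x_i(s)))_i$ is a multiple of the Gram matrix of Green functions with distinct interior poles. It is continuous in $s$ and positive definite. The density of this vector is therefore bounded uniformly in $s$, and Fubini's theorem proves the claim.

### 4.4 The non-convex problem and the Gray–Scott model

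Consider $-\Delta u-u^2=-s\sin(\pi x)\sin(\pi y)$ on the unit square [3, 11], with $s\ge1$. The substitution $u=\sqrt s\,U$ gives (1) with $\mathcal L=I-s^{-1/2}\Delta$ and $N=O(\sqrt s)$.

Fix $B$ and cut the nonlinearity off smoothly outside $|U|\le B$. The flow of the cut-off equation then converges to each nondegenerate solution with $\|U\|_{L^\infty}\le B$ with probability at least $e^{-C_B\sqrt s}D^{1+\eta}$. Limits outside this range can be discarded.

The same construction covers bounded steady states of the planar Gray–Scott model [19]. There $m=2$ and $N=O(1/\min(D_A,D_S))$, where $D_A,D_S\le1$ are the diffusion coefficients.

## 5 Conclusion

Under Assumption 1, a regularized Newton flow with Gaussian initial data reaches each solution with a probability bounded below by a determinant. The bound is nearly optimal among all methods. Under Assumption 2, it passes to a finite iteration and, with small noise, to neural operators with a small regularized Newton loss. This gives a rigorous setting in which a learned Newton operator finds solutions for which it has no data.

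We do not show that every run converges, and our theorems do not cover the undamped, unregularized iteration of [11]. It remains open whether the number of discrete steps can be made independent of $n$.

## A Supplemental Material for Proofs

### A.1 Preliminaries

In this subsection we work on $V_n$, for arbitrary $n$. No constant depends on $n$. Set

$$
\gamma=\eta/4,\qquad p=1+1/\gamma,\qquad\beta=N/a^2,
$$

and note that $(1+\gamma)^3\le1+\eta$. For $0<s\le1$, put

$$
M_s=H^*H+s,\qquad\Gamma_s=M_s^{-1}H^* .
$$

Then $\mathcal G_\mu=-\Gamma_\mu R$ and $\|M_s^{-1/2}H^*\|\le1$. We write $\nabla$ for the Jacobian of a map.

**Lemma 1.** *We have $\sum_j\lambda_j^{-2}\le mN$. Let $H=\mathcal L-PV$ on $V_n$, where $V$ is any matrix function with $|V|\le F$. Let $U$ be a matrix function in $L^2$, acting by multiplication. For $0<s,\mu\le1$,*

$$
\|\mathcal Lv\|\le(1+F)s^{-1/2}\|M_s^{1/2}v\|,\qquad
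\|UM_s^{-1/2}\|_{HS}\le C\sqrt{N/s}\,\|U\|_{L^2}. \tag{8}
$$

*Moreover, $b:=\mu\operatorname{tr}M_\mu^{-1}\le CN$, and*

$$
|\operatorname{tr}(M_\mu^{-1}PU)|\le\frac{C\sqrt{Nb}}{\mu}\|U\|_{L^2},\qquad
|\operatorname{tr}((\Gamma_\mu-\Gamma_1)PU)|\le\frac{C\sqrt{Nb}}{\sqrt\mu}\|U\|_{L^2}. \tag{9}
$$

*These constants depend only on $F$ and $m$.*

*Proof.* Suppose $A$ maps a Hilbert space with orthonormal basis $e_j$ into $L^\infty$, with norm at most $t$. Testing each component on finite rational combinations of the $e_j$ gives

$$
\sum_j|Ae_j(x)|^2\le mt^2\quad\text{a.e.},\qquad\text{hence}\qquad\|UA\|_{HS}\le\sqrt m\,t\,\|U\|_{L^2}. \tag{10}
$$

Taking $A=\mathcal L^{-1}$ proves the first claim.

The first inequality in (8) follows from $\|\mathcal Lv\|\le\|Hv\|+F\|v\|$. It shows that $M_s^{-1/2}$ maps into $L^\infty$ with norm at most $(1+F)\sqrt{N/s}$, so (10) gives the second. Taking $U=I$ bounds $b$.

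Both $\|M_\mu^{-1/2}\|_{HS}$ and $\|\Gamma_\mu\|_{HS}$ are at most $\sqrt{b/\mu}$. Also $\Gamma_\mu-\Gamma_1=(1-\mu)M_1^{-1}\Gamma_\mu$. By cyclicity, the traces in (9) are bounded by $\|M_\mu^{-1/2}\|_{HS}\|UM_\mu^{-1/2}\|_{HS}$ and $\|\Gamma_\mu\|_{HS}\|UM_1^{-1}\|_{HS}$, respectively. Now apply (8). ∎

The main object of the proof is the following weight on $V_n$:

$$
W_\mu(u)=\Big(\frac{\beta}{2\pi\mu^2}\Big)^{n/2}\,\det M_\mu(u)^{1/2}\;D_\mu(u)^{1+\gamma}\,\exp\Big(-\frac{\beta\|R(u)\|^2}{2\mu^2}\Big). \tag{11}
$$

Without the factor $D_\mu^{1+\gamma}$, it is a regularized Kac–Rice density, which gives mass about one to each nondegenerate solution when $\mu$ is small. The additional factor makes it monotone along the flow.

**Lemma 2 (Monotonicity formula).** *If $a_0$ is small enough, then for all $u\in V_n$ and $0<\mu\le1$,*

$$
\operatorname{div}\mathcal G_\mu+\big(\mathcal G_\mu\cdot\nabla-\mu\,\partial_\mu\big)\log W_\mu\le0 .
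$$

*Proof.* **Step 1:** We compute the divergence. Write $G=\mathcal G_\mu(u)$ and $r=R+HG$. The normal equation is $H^*r+\mu G=0$. It implies

$$
\ell:=\|r\|^2+\mu\|G\|^2=\langle R,r\rangle .
$$

Define operators $A$ and $S$ on $V_n$ by

$$
Av=Pf''(u)[G,v],\qquad\langle Sv,w\rangle=\int_\Omega r\cdot f''(u)[v,w].
$$

Both have the form $PU$, with $\|U\|_{L^2}\le F\|G\|$ and $\|U\|_{L^2}\le F\|r\|$, respectively. Differentiating the normal equation and using the symmetry of $f''$ gives $M_\mu\nabla G=-H^*H+H^*A+S$. Thus

$$
\nabla G=-I+\mu M_\mu^{-1}+\Gamma_\mu A+M_\mu^{-1}S, \tag{12}
$$

$$
\operatorname{div}G=-n+b+\operatorname{tr}(\Gamma_\mu A)+\operatorname{tr}(M_\mu^{-1}S).
$$

**Step 2:** We differentiate the four factors of (11) along $\dot u=G$, $\dot\mu=-\mu$. Since $\dot H=-A$ and $\dot R=r-R$,

$$
\begin{aligned}
\tfrac d{dt}(-n\log\mu)&=n,\\
\tfrac d{dt}\,\tfrac12\log\det M_\mu&=-\operatorname{tr}(\Gamma_\mu A)-b/2,\\
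\tfrac d{dt}\log D_\mu&=-\operatorname{tr}((\Gamma_\mu-\Gamma_1)A)-b/2,\\
\tfrac d{dt}\Big(-\frac{\beta\|R\|^2}{2\mu^2}\Big)&=-\frac{\beta\ell}{\mu^2}.
\end{aligned}
$$

**Step 3:** In the sum, the terms $n$ and $\operatorname{tr}(\Gamma_\mu A)$ cancel. The expression in the lemma equals

$$
-\frac{\gamma b}2-\frac{\beta\ell}{\mu^2}+\operatorname{tr}(M_\mu^{-1}S)-(1+\gamma)\operatorname{tr}((\Gamma_\mu-\Gamma_1)A).
$$

We have $\|r\|\le\sqrt\ell$ and $\|G\|\le\sqrt{\ell/\mu}$. By (9), the last two terms sum to at most $C_1\sqrt{Nb\ell}/\mu$, with $C_1=C_1(F,m)$. The first two sum to at most $-\sqrt{2\gamma\beta b\ell}/\mu$. It therefore suffices that $a_0\le\sqrt{2\gamma}/C_1$. ∎

The next two lemmas estimate the weight at the initial and final times.

**Lemma 3.** *For every measurable $E\subset V_n$, we have $\nu_n(E)\ge e^{-CN}\big(\int_EW_1\big)^{1+\gamma}$.*

*Proof.* **Step 1:** Under $\nu_n$, the vector $v=\mathcal Lu$ is Gaussian with covariance $\beta^{-1}I$. Put $g(v)=Pf(\mathcal L^{-1}v)$. Then $\|g\|\le F$ and $\|\nabla g\|\le F$, and $\|\nabla g\|_{HS}^2\le CN$. Moreover,

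$$
R=v-g,\qquad\mathcal L^{-1}M_1\mathcal L^{-1}=(I-\nabla g)^*(I-\nabla g)+\mathcal L^{-2}.
$$

Let $\varrho$ be the density of $W_1\,du$ with respect to $\nu_n$. We have $D_1=1$, and $\log\det Y\le\operatorname{tr}(Y-I)$ for positive definite $Y$. Hence

$$
\log\varrho\le CN+X,\qquad X=\beta\langle v,g\rangle-\operatorname{div}g .
$$

Since $1-1/p=1/(1+\gamma)$, Hölder's inequality reduces the lemma to the bound $\mathbb Ee^{pX}\le e^{CN}$.

**Step 2:** Let $P_1$ project onto the modes in $V_n$ with $\lambda_j\le2pF$, and put $P_2=I-P_1$. The rank $n_1$ of $P_1$ is at most $(2pF)^2mN$. Write $v_i=P_iv$ and

$$
X=X_1+X_2,\qquad X_i=\beta\langle v_i,P_ig\rangle-\operatorname{tr}(P_i\nabla g\,P_i).
$$

The matrix $Y=pP_2\nabla g\,P_2$ has norm at most $1/2$. For fixed $v_1$, the map $v_2\mapsto v_2-pP_2g$ is therefore a diffeomorphism. Changing variables gives

$$
\mathbb E\Big[\det(I-Y)\exp\Big(p\beta\langle v_2,P_2g\rangle-\tfrac12p^2\beta\|P_2g\|^2\Big)\,\Big|\,v_1\Big]=1 .
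$$

The power series of the logarithm gives $\log\det(I-Y)\ge-\operatorname{tr}Y-\|Y\|_{HS}^2$. Thus $\mathbb E[e^{pX_2}\mid v_1]\le e^{CN}$.

Finally, $pX_1\le\beta\|v_1\|^2/4+p^2\beta F^2+pFn_1$, and $\mathbb Ee^{\beta\|v_1\|^2/4}=2^{n_1/2}$. Together these give $\mathbb Ee^{pX}\le e^{CN}$. ∎

**Lemma 4.** *If $a_0$ is small enough, there is $C_0\ge1$ with the following property. Let $0<\mu\le1$, let $\bar u\in V_n$ satisfy $\|R(\bar u)\|\le\mu$, and put*

$$
E_\mu(\bar u)=\{u\in V_n:\ \|u-\bar u\|\le\sqrt\mu,\ \ \|R(u)\|\le C_0\sqrt n\,\mu\}.
$$

*Then $\int_{E_\mu(\bar u)}W_\mu\ge e^{-CN}D_\mu(\bar u)^{1+\gamma}$.*

*Proof.* **Step 1:** A bar denotes evaluation at $\bar u$. Let $e=\mu\beta^{-1/2}\bar M_\mu^{-1/2}\xi$, where $\xi$ is standard Gaussian in $V_n$. The density of $e$ is

$$
\varphi(e)=\Big(\frac{\beta}{2\pi\mu^2}\Big)^{n/2}\det\bar M_\mu^{1/2}\,\exp\Big(-\frac{\beta(\|\bar He\|^2+\mu\|e\|^2)}{2\mu^2}\Big).
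$$

By (8) and (10), $\mathbb E|e(x)|^2\le C_2a^2\mu$ almost everywhere, with $C_2=C_2(F,m)$. Choose $a_0$ so that $C_2a_0^2\le1/4$. Then

$$
\mathbb E\|e\|^2\le\mu/4,\qquad\mathbb E\|e\|_{L^4}^4\le C\mu^2,\qquad\mathbb E\|\bar He\|^2\le n\mu^2 .
$$

Put $q(e)=\bar He-R(\bar u+e)$. Taylor's formula gives $\|q\|\le\mu+\frac F2\|e\|_{L^4}^2$, so $\mathbb E\|q\|^2\le C\mu^2$. Also

$$
\nabla q=\bar H-H(\bar u+e)=PU,\qquad U=f'(\bar u+e)-f'(\bar u),\qquad\|U\|_{L^2}\le F\|e\|.
$$

**Step 2:** We expand the determinants. For $0\le t\le1$ and $s\in\{\mu,1\}$, let $H_t=\bar H-tPU$ and $M(t)=H_t^*H_t+s$. The potential in $H_t$ is bounded by $F$, so (8) applies. With $Y=M^{-1/2}H_t^*PUM^{-1/2}$,

$$
\frac{d^2}{dt^2}\,\tfrac12\log\det M=\|PUM^{-1/2}\|_{HS}^2-\tfrac12\|Y+Y^*\|_{HS}^2 .
$$

This is at most $CN\|e\|^2/s$ in absolute value. So for $\|e\|^2\le\mu$,

$$
\Big|\tfrac12\log\det M_s(\bar u+e)-\tfrac12\log\det\bar M_s+\operatorname{tr}(\bar\Gamma_sPU)\Big|\le CN .
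$$

Subtracting the cases $s=\mu$ and $s=1$, and using (9), gives $|\log D_\mu(\bar u+e)-\log D_\mu(\bar u)|\le CN$. Since $R(\bar u+e)=\bar He-q$, we obtain

$$
\log\frac{W_\mu(\bar u+e)}{\varphi(e)}\ge(1+\gamma)\log D_\mu(\bar u)-CN-\frac{\beta\|q\|^2}{2\mu^2}+X, \tag{13}
$$

where $X=\beta\mu^{-2}\langle\bar He,q\rangle-\operatorname{tr}(\bar\Gamma_\mu PU)$.

**Step 3:** The two terms of $X$ together form a Gaussian divergence:

$$
X=\langle\xi,g(\xi)\rangle-\operatorname{div}g(\xi),\qquad g(\xi)=\beta^{1/2}\mu^{-1}\bar M_\mu^{-1/2}\bar H^*q(e).
$$

Here $\nabla g=\bar M_\mu^{-1/2}\bar H^*PU\bar M_\mu^{-1/2}$. For any $C^1$ vector field $g$ that grows polynomially together with its derivative, the Gaussian divergence inequality [4, Chapter 5] states that

$$
\mathbb E(\langle\xi,g\rangle-\operatorname{div}g)^2\le\mathbb E\|g\|^2+\mathbb E\|\nabla g\|_{HS}^2 .
$$

Step 1 and (8) therefore give $\mathbb EX^2\le CN$.

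By Markov's inequality, the following four bounds hold together with probability at least $1/2$:

$$
\|e\|^2\le\mu,\qquad\|q\|\le C\mu,\qquad\|\bar He\|\le C\sqrt n\,\mu,\qquad|X|\le C\sqrt N .
$$

On this event, $\bar u+e\in E_\mu(\bar u)$ for a suitable $C_0$. By (13), also $W_\mu(\bar u+e)\ge e^{-CN}D_\mu(\bar u)^{1+\gamma}\varphi(e)$. Integrating over the event proves the lemma. ∎

### A.2 Proof of Theorem 1

**Step 1:** We first treat the Galerkin flow. Its vector field is $C^1$ and has linear growth on $[0,T]$. Its time-$T$ map $\Phi_n$ is therefore a diffeomorphism of $V_n$. Liouville's formula and Lemma 2 give

$$
W_{\varepsilon^2}(\Phi_n(u))\det\nabla\Phi_n(u)\le W_1(u).
$$

Hence $\int_{\Phi_n^{-1}(E)}W_1\ge\int_EW_{\varepsilon^2}$ for every measurable $E$. From now on, we mark Galerkin quantities by $n$. By Lemmas 3 and 4, whenever $\|R_n(\bar u)\|\le\varepsilon^2$,

$$
\nu_n\{u:\|\Phi_n(u)-\bar u\|\le\varepsilon\}\ge e^{-CN}D^{(n)}_{\varepsilon^2}(\bar u)^{1+\eta}. \tag{14}
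$$

**Step 2:** We show that (4) is well posed in $L^2$. For $u\in L^2$, define on $\operatorname{dom}(\mathcal L)^2$

$$
B(u)(w,y)=\big(\sqrt\mu\,w+H^*y,\ -Hw+\sqrt\mu\,y\big).
$$

This is $\sqrt\mu$ plus a skew-adjoint operator, so it is invertible. For $X=(w,y)$,

$$
\|BX\|^2=\|B^*X\|^2=\mu\|X\|^2+\|Hw\|^2+\|H^*y\|^2 . \tag{15}
$$

By Assumption 1, $B^{-1}$ and $(B^*)^{-1}$ map $L^2$ to $L^\infty$ with norm at most $C\sqrt{N/\mu}$. By duality, $B^{-1}$ has the same bound from $L^1$ to $L^2$.

Let $\Pi$ select the first component. Then (3) reads

$$
\mathcal G_\mu(u)=-u+\Pi B(u)^{-1}\big(\sqrt\mu\,u,\ q_0(u)\big),\qquad q_0(u)=f'(u)u-f(u). \tag{16}
$$

The resolvent identity and the bound on $f''$ give

$$
\|B(u)^{-1}-B(\tilde u)^{-1}\|\le\frac{C\sqrt N}{\mu}\|u-\tilde u\|,\qquad
\|q_0(u)-q_0(\tilde u)\|_{L^1}\le F(\|u\|+\|\tilde u\|)\|u-\tilde u\|.
$$

Thus $\mathcal G_\mu$ is Lipschitz on bounded subsets of $L^2$, uniformly for $\mu$ bounded away from zero. It is continuous in $\mu$, and it has linear growth because $\|q_0(u)\|\le F(1+\|u\|)$. So (4) has a unique global solution.

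**Step 3:** We show that the Galerkin flows converge. Let $B_n=PBP$ on $V_n^2$, and replace $B^{-1}$ in (16) by $B_n^{-1}P$. This extends the Galerkin vector field to all of $L^2$. The bounds of Step 2 hold for it uniformly in $n$.

If $X=B^{-1}Y$ and $X_n=B_n^{-1}PY$, then $B_n(PX-X_n)=PB(PX-X)$. Since $P$ commutes with $\mathcal L$, the right side has norm at most $F\|PX-X\|$, which tends to zero. So the vector fields converge pointwise. Gronwall's inequality and dominated convergence then give $\Phi_n(Pu_0)\to u(T)$ for every $u_0\in L^2$.

**Step 4:** We pass to the limit in (14), with $\bar u=Pu^*$. First, $R_n(\bar u)=P(f(u^*)-f(\bar u))\to0$. Next, for $v\in V_n$,

$$
\|H(u^*)v-H_n(\bar u)v\|\le\Big(\|(I-P)f'(u^*)\mathcal L^{-1}\|+F\sqrt N\,\|\bar u-u^*\|\Big)\|\mathcal Lv\|.
$$

The bracket tends to zero because $\mathcal L^{-1}$ is compact. By (8), uniformly in $v\in V_n$ and $s\in[\varepsilon^2,1]$,

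$$
\|H(u^*)v\|^2+s\|v\|^2\le(1+o(1))\big(\|H_n(\bar u)v\|^2+s\|v\|^2\big).
$$

The min–max principle gives $\operatorname{tr}M_s^{(n)}(\bar u)^{-1}\le(1+o(1))\operatorname{tr}M_s(u^*)^{-1}$. Since $-2\log D_\mu=\int_\mu^1\operatorname{tr}M_s^{-1}\,ds$, it follows that

$$
\liminf_{n\to\infty}D^{(n)}_{\varepsilon^2}(Pu^*)\ge D_{\varepsilon^2}(u^*).
$$

If $\|\Phi_n(Pu_0)-Pu^*\|\le\varepsilon$ for infinitely many $n$, then $\|u(T)-u^*\|\le\varepsilon$ by Step 3. The reverse Fatou lemma and (14) now prove (i).

**Step 5:** Let $u^*$ be nondegenerate, and put $e=u-u^*$. In this step, $c_*$ and $C_*$ may depend on $u^*$ and on the equation.

The operator $H(u^*)=(I-f'(u^*)\mathcal L^{-1})\mathcal L$ is injective and Fredholm of index zero. So it and its adjoint are invertible. Both $H(u)-H(u^*)$ and its adjoint send $v$ to a function of norm at most $F\sqrt N\,\|e\|\|\mathcal Lv\|$. For small $\|e\|$, (15) therefore gives

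$$
\|BX\|=\|B^*X\|\ge c_*\|\mathcal LX\|,
$$

uniformly in $\mu$. Hence $B^{-1}$ is bounded from $L^1$ to $L^2$, uniformly in $\mu$.

Since $B(u)(u^*,0)=(\sqrt\mu\,u^*,-H(u)u^*)$, formula (16) becomes

$$
\mathcal G_\mu(u)=-e+\Pi B(u)^{-1}\big(\sqrt\mu\,e,\ f(u^*)-f(u)+f'(u)e\big).
$$

The last entry has $L^1$ norm at most $F\|e\|^2/2$. Thus $\|\mathcal G_\mu(u)+e\|\le C_*(\sqrt\mu+\|e\|)\|e\|$.

For small $\varepsilon$, it follows that $\frac d{dt}\|e\|^2\le-\|e\|^2$ whenever $t\ge T$ and $\|e\|\le\varepsilon$. The event in (i) then implies convergence to $u^*$. Since $D_{\varepsilon^2}\ge D$, this proves (ii). ∎

### A.3 Proof of Theorem 2

We return to Galerkin notation and prove a stronger statement, which is also needed for Theorem 3. Theorem 2 is the case $\zeta_k=0$.

**Lemma 5.** *Suppose Assumptions 1 and 2 hold. Fix $\zeta_0,\dots,\zeta_{K-1}\in V_n$ with $\sum_k\|\mathcal L\zeta_k\|/\mu_k\le2K\tau^2$. Let $u_0\sim\nu_n$ and $u_{k+1}=u_k+\tau\mathcal G_{\mu_k}(u_k)+\zeta_k$. For a discrete solution $\bar u$, the event*

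$$
\mathcal A=\{u_k\in\mathcal X_k\text{ for all }k\le K,\ \ \|u_K-\bar u\|\le\varepsilon\}
$$

*has probability at least $e^{-CN}D_{\varepsilon^2}(\bar u)^{(1+\gamma)^2}$.*

*Proof.* Put $Z=C_0\sqrt n$. Since $\tau\le2\log(1/\varepsilon)/K$, we can make $n^3\tau$ and $n^3K\tau^2$ as small as we wish by the choice of $C'$. In Steps 1–3 only, $C$ may also depend on $F_3$.

**Step 1:** We record local estimates. For fixed $\mu$, write $\|v\|_u=\|M_\mu(u)^{1/2}v\|$. Then $\|\mathcal G_\mu(u)\|_u\le\|R(u)\|$. If $\|v\|_u\le\alpha\mu$, then (8) and Taylor's formula give

$$
\|v\|\le\alpha\sqrt\mu,\qquad\|v\|_{L^\infty}\le C\alpha\sqrt{N\mu},\qquad\|R(u+v)-R(u)-H(u)v\|\le C\sqrt N\alpha^2\mu. \tag{17}
$$

Suppose also that $\alpha\sqrt N$ is small. Then $\|H(u+v)-H(u)\|\le\sqrt\mu/2$, so the norms $\|\cdot\|_u$ and $\|\cdot\|_{u+v}$ agree within a factor of two. Moreover, $\|R(u+v)-R(u)\|\le2\alpha\mu$.

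We also use the global bound $\|R(u+\zeta)-R(u)\|\le(1+F)\|\mathcal L\zeta\|$.

**Step 2:** We show that each $u_K\in E_{\varepsilon^2}(\bar u)$ is the endpoint of a trajectory with $z_k:=\|R(u_k)\|/\mu_k\le2Z$ for all $k$. We argue backward from $z_K\le Z$.

Suppose $z_{k+1}\le2Z$. Put $\mu=\mu_k$ and $y=u_{k+1}-\zeta_k$, so that $\|R(y)\|\le3Z\mu$. On the ellipsoid $\{u:\|u-y\|_y\le8\tau Z\mu\}$, Step 1 gives

$$
\|R(u)\|\le4Z\mu,\qquad\|\tau\mathcal G_\mu(u)\|_y\le8\tau Z\mu .
$$

So $u\mapsto y-\tau\mathcal G_\mu(u)$ maps the ellipsoid into itself. By Brouwer's theorem it has a fixed point, which we take as $u_k$.

By (17), $R(y)$ differs from $(I-\tau H\Gamma_\mu)R(u_k)$ by at most $Cn^{3/2}\tau^2\mu$. Since $0\le H\Gamma_\mu\le I$ and $\mu_{k+1}=(1-\tau)\mu_k$,

$$
z_k\le z_{k+1}+C\big(n^{3/2}\tau^2+\|\mathcal L\zeta_k\|/\mu_k\big).
$$

These increments sum to at most $Cn^{3/2}K\tau^2\le Z$, which closes the induction.

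**Step 3:** We follow the weight along this trajectory. Fix $k$, and write $u=u_k$, $\mu=\mu_k$ and $G=\mathcal G_\mu(u)$. For $0\le t\le\tau$, put

$$
\psi(t)=\log W_{(1-t)\mu}(u+tG)+\log\det(I+t\nabla G).
$$

Lemma 2 says that $\psi'(0)\le0$. We claim that $|\psi''|\le Cn^3$, and we check this term by term, using $N\le n$.

- By (12) and (8), $\|M_\mu^{1/2}(\nabla G)M_\mu^{-1/2}\|\le1+C\sqrt NZ\le Cn$. So $\det(I+t\nabla G)>0$, and its logarithm has second derivative $O(n^3)$.
- By (17), $\|G\|_{L^\infty}\le Cn\sqrt\mu$. The first two $t$-derivatives of $H(u+tG)$ are therefore $O(n\sqrt\mu)$ and $O(n^2\mu)$. Let $M(t)$ be $M_{(1-t)\mu}$ or $M_1$, evaluated at $u+tG$. Then $\|M^{-1/2}M'M^{-1/2}\|\le Cn$ and $\|M^{-1/2}M''M^{-1/2}\|\le Cn^2$. Hence $|(\log\det M)''|\le Cn^3$.
- The residual $R(u+tG)$ and its first derivative are $O(\sqrt n\,\mu)$. Its second derivative is at most $F\|G\|_{L^\infty}\|G\|\le Cn^{3/2}\mu$. Since $\beta\le Cn$, the exponent in (11) has second derivative $O(n^3)$.
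- The term $-n\log(1-t)$ contributes $O(n)$.

Thus $\psi(\tau)\le\psi(0)+Cn^3\tau^2$.

On the segment from $u+\tau G$ to $u_{k+1}$, we have $\|R\|\le3Z\mu$. Consider the derivative of $\log W_{\mu_{k+1}}$ there in the direction $\zeta_k$. The determinants contribute at most $Cn\mu^{-1/2}\|\zeta_k\|_{L^\infty}$. The exponent contributes at most $C\beta Z\|\mathcal L\zeta_k\|/\mu$. Their sum is at most $Cn^{3/2}\|\mathcal L\zeta_k\|/\mu$.

Let $\Psi$ be the $C^1$ map $u_0\mapsto u_K$. Summing over $k$, and taking $C'$ large, gives

$$
W_{\varepsilon^2}(\Psi(u_0))\,|\det\nabla\Psi(u_0)|\le2\,W_1(u_0). \tag{18}
$$

**Step 4:** Let $E$ be the closed set of initial points whose trajectories belong to $\mathcal A$ and satisfy (18). By Steps 2 and 3, $\Psi(E)\supset E_{\varepsilon^2}(\bar u)$. The area formula, which does not require injectivity, gives

$$
2\int_EW_1\ge\int_{E_{\varepsilon^2}(\bar u)}W_{\varepsilon^2}.
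$$

Lemmas 3 and 4 complete the proof. Their constants do not involve $F_3$. ∎

### A.4 Proof of Theorem 3

**Step 1:** Let $\mathbb P_\theta$ be the law of the path (7), and let $\mathbb P_{\mathcal G}$ be this law when $\mathcal O=\mathcal G$. Since $\mathbb E\|\xi^{(k)}\|\le\sqrt n$, the noise satisfies the hypothesis of Lemma 5 with probability at least $1/2$. It is independent of $u_0$, so

$$
\mathbb P_{\mathcal G}(\mathcal A)\ge\tfrac12e^{-CN}D_{\varepsilon^2}(\bar u)^{(1+\gamma)^2}. \tag{19}
$$

The two laws have Gaussian transitions with the same covariance. In units of the noise, their means differ by

$$
d_k=\frac{\sqrt n}{\tau\mu_k}\,\mathcal L\big(\mathcal G_{\mu_k}(u_k)-\mathcal O(u_k,\mu_k;\theta)\big).
$$

We have $\ell_\mu(u,v)-\min\ell_\mu(u,\cdot)=\|M_\mu^{1/2}(v-\mathcal G_\mu(u))\|^2$. So (8) gives $\|d_k\|^2\le\Delta_k(u_k;\theta)$. Under $\mathbb P_\theta$,

$$
\frac{d\mathbb P_{\mathcal G}}{d\mathbb P_\theta}=\exp\sum_{k<K}\Big(\langle d_k,\xi^{(k)}\rangle-\tfrac12\|d_k\|^2\Big). \tag{20}
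$$

**Step 2:** We prove (i). Redefine $\mathcal O(\cdot,\mu_k;\theta)$ to equal $\mathcal G_{\mu_k}$ outside $\mathcal X_k$. This does not change $\mathbb P_\theta(\mathcal A)$, and now $\|d_k\|^2\le N/K$ everywhere.

By successive conditioning, the $p$-th moment of (20) is at most $e^{p(p-1)N/2}$. Hölder's inequality gives

$$
\mathbb P_\theta(\mathcal A)\ge e^{-CN}\,\mathbb P_{\mathcal G}(\mathcal A)^{1+\gamma}.
$$

Now use (19) and $(1+\gamma)^3\le1+\eta$.

**Step 3:** We prove (ii). By the chain rule for relative entropy, $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\mathcal G})\le\mathcal E(\theta)/2$. The events $E_i=\{\|u_K-\bar u_i\|\le\varepsilon\}$ are disjoint. Relative entropy dominates the squared Hellinger distance, so

$$
\sum_i\Big(\sqrt{\mathbb P_{\mathcal G}(E_i)}-\sqrt{\mathbb P_\theta(E_i)}\Big)^2\le\mathcal E(\theta)/2 .
$$

By (19), $\mathbb P_{\mathcal G}(E_i)\ge\rho_\varepsilon(\bar u_i)$. Each missed solution therefore contributes at least $\rho_\varepsilon(\bar u_i)/4$ to the left side. ∎

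### A.5 Proof of Proposition 1

**Step 1:** We make a Lyapunov–Schmidt reduction in $L^2$. Let $P_0$ project onto $E_0$, and write $\mathcal Lu=x+w$ with $x\in E_0$ and $w\perp E_0$. The equation

$$
w=(I-P_0)f(\mathcal L^{-1}(x+w))
$$

is a contraction in $w$ with constant $1/2$. Its solution $w(x)$ is $C^1$, because $\mathcal L^{-1}$ maps into $L^\infty$. Solutions of the forced equation correspond to solutions of

$$
\Phi(x):=x-P_0f\big(\mathcal L^{-1}(x+w(x))\big)=y,
$$

and these satisfy $\|x\|\le F+1$.

**Step 2:** The matrix $\nabla\Phi$ is the Schur complement on $E_0$ of $J=I-f'(u)\mathcal L^{-1}$. Block elimination gives $J=U_1\operatorname{diag}(\nabla\Phi,I)\,U_2$, where $\|U_i^{\pm1}\|\le C$ and $\|\nabla\Phi\|\le C$.

Let $s_1\le\dots\le s_{n_0}$ be the singular values of $\nabla\Phi$. Since $H=J\mathcal L$ and $\mathcal L\ge I$, the min–max principle gives $\sigma_j\ge cs_j$ for $j\le n_0$. For $j>n_0$, we have $\sigma_j\ge\lambda_j-F\ge\lambda_j/2$. Since $\sum_j\lambda_j^{-2}\le mN$, we conclude that

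$$
D(u)\ge e^{-CN}|\det\nabla\Phi(x)|.
$$

If $n_0=0$, the determinant is one and the proof is complete.

**Step 3:** By the area formula, the image under $\Phi$ of $\{\|x\|\le F+1,\ |\det\nabla\Phi|\le t\}$ occupies at most a fraction $t((F+1)/\omega)^{n_0}$ of the ball of radius $\omega$. Taking $t=\delta(\omega/(F+1))^{n_0}$ proves the proposition. ∎
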